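# Linear contextual bandits with paid observations when only the pooled data are linear

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for linear contextual bandits keep one part of the environment stationary: either the loss parameters or the context distribution. We remove both assumptions, as well as the linearity of individual losses, in the model where each observation costs $c$. We only ask that, at each time, the data pooled over all past rounds fit some linear model with total error at most $\Gamma$. Both classical models have $\Gamma=0$.

We give an algorithm with regret $c^{1/3}T^{2/3}+\sqrt{(1+\Gamma)T}$, up to factors polynomial in the dimension, the number of arms and $\log T$. It runs in time nearly linear in $T$, and needs no simulator, no eigenvalue bound and no knowledge of $\Gamma$. With unlimited computation, $\sqrt{\Gamma T}$ can be replaced by $\Gamma$. Under the Learning with Errors assumption, we prove that no polynomial-time algorithm improves on $\sqrt{\Gamma T}$ by a power of $T$, even with free observations. This determines both the statistical and the computational minimax exponents, and shows that they differ.

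## 1. Introduction

Linear contextual bandits model repeated decisions whose losses depend on side information. Their theory has two branches. In the first, contexts are arbitrary and the loss parameters are fixed. In the second, the parameters are arbitrary and contexts are i.i.d. Best-of-Both-Worlds (BoBW) algorithms belong to the second branch: they adapt to the nature of the losses, but assume i.i.d. contexts in every regime.

Consider a recommendation platform that pays users for ratings. Its audience changes over time, and so do their tastes, often for a common reason. Neither branch covers this situation. The platform may still find that a linear model describes its log of past ratings well whenever it is refitted. We ask whether this alone allows it to learn online.

We work in the setting of linear contextual bandits with paid observations, introduced by Baudry, Boyer & Rebeschini (2025). Their benchmark policy depends on the losses only through their sum over time, which suggests that only such sums need to be linear. Their observation model also lets the learner sample these sums regardless of the arms it plays.

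We therefore measure an environment by its *pooled misspecification* $\Gamma$. This is the largest error, over all times $t$, of the best linear fit to the first $t$ rounds taken together. Errors from different rounds may cancel. We obtain the following rates, up to factors polynomial in the dimension $d$ and the number of arms $K$, and subpolynomial in $T$.

| Learner | Minimax regret |
|---|---|
| Unlimited computation | $c^{1/3}T^{2/3}+\sqrt T+\Gamma$ |
| Polynomial time (lower bound under LWE) | $c^{1/3}T^{2/3}+\sqrt T+\sqrt{\Gamma T}$ |

The first row follows from standard arguments. Our contribution is the second row, in both directions. At $\Gamma=0$ it gives the optimal rate in $c$ and $T$ without any stationarity. At $\Gamma=\varepsilon T$ it says that an efficient learner pays $\sqrt\varepsilon$ per round, where an inefficient one pays $\varepsilon$.

### 1.1. Detailed literature review

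**Linear contextual bandits.** For fixed parameters and arbitrary contexts, see Abbasi-Yadkori et al. (2011). Neu & Olkhovskaya (2020) introduced adversarial parameters with i.i.d. contexts. Liu et al. (2023) and van Erven et al. (2025) obtained $\sqrt T$ regret in that model without a simulator. These analyses replace the realized context by an independent copy or by an average over a fixed law, and neither step is available here. Buyukkalayci et al. (2026) treat Markovian contexts under mixing conditions. One can aggregate an algorithm from each branch (Agarwal et al., 2017), but this covers only the union of the two models.

**Bandits with paid observations.** Seldin et al. (2014) established the $T^{2/3}$ rate without contexts. Their model is related to label-efficient prediction (Cesa-Bianchi et al., 2005). Baudry et al. (2025) proved BoBW bounds for i.i.d. contexts, building on Kuroki et al. (2024) and Tsuchiya & Ito (2024). They assume access to the context distribution. The revised version of their paper attains $\widetilde O((cKd)^{1/3}T^{2/3})$.

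**Misspecification and corruption.** Efficient algorithms can tolerate deviations from linearity at an additive cost (Foster et al., 2020; He et al., 2022; Liu et al., 2024). These works measure deviations round by round, without cancellation. Such measures can be linear in $T$ while $\Gamma=0$. Our lower bound shows that additive guarantees do not extend efficiently to $\Gamma$.

**Computational lower bounds.** Kanade & Steinke (2014) give evidence that adversarial contexts combined with adversarial losses are intractable. We need more: a lower bound that holds although every prefix is nearly linear, and that has the exact exponent. We borrow two ideas. Blum (1994) separated online from batch learning with secrets that explain past examples but not future ones. Klivans & Sherstov (2009) expressed lattice decryption through halfspaces. The nested encryption and the weight schedule of Appendix B are, to our knowledge, new.

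## 2. Problem Definition

**Interaction protocol.** The horizon $T\ge2$ and the cost $c\in[0,T]$ are known. Before play, the environment fixes the laws of independent pairs $(X_t,Y_t)$, with $X_t\in\mathbb R^d$, $\|X_t\|_2\le1$ and $Y_t\in[-1,1]^K$. These laws are otherwise arbitrary, and may be point masses. At round $t$:

1. The learner sees $X_t$, and chooses an arm $A_t$ and a set $O_t\subseteq[K]$.
2. It incurs $Y_{t,A_t}+c|O_t|$ and observes $Y_{t,a}$ for $a\in O_t$.

**Pooled misspecification.** Let $D_t$ be the law of $X_t$, and let $\ell_t(x)=\mathbb E[Y_t\mid X_t=x]$. The pooled context measure and the pooled regression function are

$$\mu_t=\sum_{s\le t}D_s,\qquad \bar\ell_t=\sum_{s\le t}\frac{dD_s}{d\mu_t}\,\ell_s .$$

A parameter $\theta$ is a $K\times d$ matrix with rows $\theta_a$, and $|\theta|=\max_a\|\theta_a\|_2$. Define

$$\Gamma_t=\min_{|\theta|\le1}\int\|\bar\ell_t(x)-\theta x\|_\infty\,d\mu_t(x),\qquad \Gamma=\max_{t\le T}\Gamma_t\le T .$$

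**Regret.** Let $\mathrm{OPT}_t=\int\min_a\bar\ell_{t,a}\,d\mu_t$. This is the least expected loss of any measurable policy over the first $t$ rounds. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\big(Y_{t,A_t}+c|O_t|\big)-\mathrm{OPT}_T .$$

**Regimes with $\Gamma=0$.** In the following examples, all parameters are scaled to have norm at most one.

- *Fixed parameters.* The losses are $\ell_t(x)=\theta x$ and the contexts are arbitrary.
- *Fixed context law.* Here $D_t=D$ and $\ell_t(x)=\theta_tx$ for arbitrary $\theta_t$. This includes all three regimes of Baudry et al. (2025), with the same regret.
- *Several markets.* Each market uses its own block of coordinates and follows one of the two regimes above. The share of traffic from each market changes arbitrarily.
- *Nonlinear rounds.* Take $d=1$. For $n$ rounds the context is $1$ and all losses are zero. At round $n+t$, for $t\le n$, the context is uniform on $\{\frac12,1\}$. One arm then has loss $\frac{2t-1}{8n}$ at $\frac12$ and $\frac12+\frac{2t-1}{4n}$ at $1$, and the others have loss zero. The pooled loss of that arm is exactly $tx/(4n)$.

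In the last example, the second half taken alone has average losses $\frac18$ and $\frac34$, and is far from linear. A learner that discards old data therefore loses the assumption.

**Additional definitions.** We write $u\lesssim v$ if $u\le C(Kd\log(2T))^{C}\,v$ for an absolute constant $C$. Our lower bound uses decisional Learning with Errors with polynomial modulus (Regev, 2009; Peikert et al., 2017), in the following form.

**Assumption (LWE).** Let $M(\kappa)$ be any polynomially bounded sequence of powers of two. There exist a polynomially bounded power of two $q\ge4M$, and an efficiently samplable law $\chi$ on the integers in $(-\frac q{4M},\frac q{4M})$, with the following property. For uniform $s\in\mathbb Z_q^\kappa$, polynomially many samples $(\alpha,\langle\alpha,s\rangle+e\bmod q)$, with $\alpha$ uniform and $e\sim\chi$, are distinguished from uniform pairs with advantage only $o(1)$ by polynomial-size circuits.

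## 3. Algorithm

The algorithm refits a robust regression to the whole past and plays a softmin of its predictions.

**Observation probability.** At each round it buys all $K$ losses with probability $p=\min\{1,c^{-2/3}T^{-1/3}\}\ge1/T$. Let $\xi_t$ indicate a purchase, and set $\widehat Y_t=\xi_tY_t/p$.

**Geometry of the contexts.** Under ordinary least squares, a few unusual contexts can move the predictions on all the others. We prevent this with $\ell_1$ Lewis weights (see Cohen & Peng, 2015). For positive definite $B$, let

$$F_t(B)=\sum_{s\le t}\|BX_s\|_2+\frac{\operatorname{tr}B^2}{2T^2}-\ln\det B .$$

Start with $B_0=TI$, which minimizes $F_0$. At round $t$, let $t_0$ be the time of the last reset, initially $0$. If $\sum_{t_0<s\le t}\|B_{t-1}X_s\|_2\le1$, the round is *regular* and $B_t=B_{t-1}$. Otherwise we *reset* to $B_t=\arg\min F_t$. Put

$$w_t(x)=\|B_tx\|_2,\qquad \psi_t(x)=x/w_t(x),\qquad\psi_t(0)=0 .$$

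**Estimation of the pooled losses.** We use a bounded-influence estimator, in the spirit of Krasker & Welsch (1982):

$$H_t=T^{-2}I+\sum_{s\le t}\psi_t(X_s)X_s^\top,\qquad \widehat\theta_{t,a}=H_t^{-1}\sum_{s\le t}\psi_t(X_s)\widehat Y_{s,a}. \tag{1}$$

A reset reweights all past rounds. This is needed because errors cancel only if the weight of a round depends on its context and not on its date.

**Sampling distribution.** For a temperature $\lambda\ge1$, let

$$g^\lambda_t(x)_a\propto\exp\!\Big(-\frac{\langle\widehat\theta_{t-1,a},x\rangle}{\lambda\,w_{t-1}(x)}\Big), \tag{2}$$

with $g_t^\lambda(0)$ uniform. Exponential weights select the temperature.

> **Algorithm 1**
>
> Give equal weight to each $\lambda\in\{1,2,4,\dots,2^{\lceil\log_2 2T\rceil}\}$. For $t=1,\dots,T$:
>
> 1. Observe $X_t$, draw $\lambda$ in proportion to its weight, and play $A_t\sim g_t^\lambda(X_t)$.
> 2. With probability $p$, buy all losses. Form $\widehat Y_t$.
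> 3. Multiply the weight of each $\lambda$ by $\exp\big(-\sqrt{p/T}\,(\xi_t/p+\langle g^\lambda_t(X_t),\widehat Y_t\rangle)\big)$.
> 4. Update $B_t$, then update $\widehat\theta_t$ by (1).

**Computation time.** A regular round needs one rank-one update, and there are $O(d\log T)$ resets. At a reset, $B_t^{-2}$ is the fixed point of $H\mapsto T^{-2}I+\sum_sX_sX_s^\top/\|X_s\|_{H^{-1}}$. Each iteration takes the square root of the multiplicative error, so a constant-factor approximation takes $O(\log\log T)$ passes over the data. We analyze the exact minimizer; such an approximation changes only constants. The total time is $\lesssim T$.

## 4. Regret Analysis

**Theorem 4.1.** *In every environment, Algorithm 1 satisfies*

$$R_T\lesssim c^{1/3}T^{2/3}+\sqrt{(1+\Gamma)T}.$$

**Theorem 4.2.** *Assume LWE, and fix $\gamma\in(0,1)$ and $0<\delta<\frac{1-\gamma}2$. For every learner running in time polynomial in $(T,K,d)$ and every large enough $T$, there is an environment with $K,d\le T^\delta$, $\Gamma\le T^\gamma$ and $\Gamma_T=0$ in which*

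$$R_T\ge\tfrac15\,T^{(1+\gamma)/2-\delta}.$$

*This holds even for $c=0$. The losses in this environment are noiseless and linear: $Y_t=\theta_tX_t$ with $|\theta_t|\le1$.*

Since $\delta$ is arbitrary, no fixed polynomial in $K$ and $d$ can pay for a better exponent than that of $\sqrt{\Gamma T}$. Letting $\gamma\to1$ shows that linearity at the final time alone, $\Gamma_T=0$, gives an efficient learner no exponent below one. Without the time constraint, the picture is different.

**Proposition 4.3.** *Some learner has $R_T\lesssim c^{1/3}T^{2/3}+\sqrt T+\Gamma_T$. For every integer $\Gamma_0\le T$, every learner has regret $\Omega(c^{1/3}T^{2/3}+\sqrt T+\Gamma_0)$ in some environment with $\Gamma\le\Gamma_0$.*

*Proof.* Apply the exponential weights of Algorithm 1 to the greedy policies of a $1/T$-net of $\{|\theta|\le1\}$. There are at most $(3T)^{Kd}$ such policies, and one has expected loss at most $\mathrm{OPT}_T+2\Gamma_T+2$. The upper bound follows from (3) in Appendix A.

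For the lower bound, the first two terms arise with a constant context (Seldin et al., 2014). For the third, present $\Gamma_0$ distinct nonzero contexts with losses $(\epsilon_t,-\epsilon_t)$, for random signs drawn in advance. Then present the context $0$ with zero losses. The best policy has loss $-\Gamma_0$, and the learner has expected loss at least zero. ∎

**Comparison with earlier bounds.** For i.i.d. contexts and linear losses, Theorem 4.1 recovers the adversarial rate in $c$ and $T$ of Baudry et al. (2025), without access to the context law. Its dependence on $K$ and $d$ is worse than that of their revised bound. We know of no earlier polynomial-time guarantee of sublinear regret that assumes only $\Gamma=0$.

**Ordinary bandit feedback.** Replace a purchase by playing a uniformly random arm, and take $p=T^{-1/3}$. The importance-weighted estimate is unbiased and bounded by $K\xi_t/p$. With the offset $\xi_t/p$ in step 3 multiplied by $K$, the proof is unchanged and gives $R_T\lesssim T^{2/3}+\sqrt{\Gamma T}$. By Theorem 4.2, this exponent is optimal in polynomial time when $\Gamma\ge T^{1/3}$. In contrast, Exp4 (Auer et al., 2002) on the net above attains $\sqrt T+\Gamma$.

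*Proof sketch.* For Theorem 4.1, a softmin potential evaluated on past contexts tracks the learner's loss up to one term. This term correlates the regression residuals with the part of the policy that is orthogonal to linear functions. Pooled linearity and summation by parts bound it by $1+\Gamma$ times the path length of the policy, which is of order $T/\lambda$. The regret is then of order $\lambda+T/(p\lambda)+\Gamma T/\lambda+cpT$.

For Theorem 4.2, each of $S$ stages begins with $\Gamma$ rounds in which the good arms are encrypted in the context. The environment then reveals a key by moving the pooled linear model. This movement must also be realized on all earlier contexts, so $T\approx\Gamma S^2$, while the regret is $\Gamma S\approx\sqrt{\Gamma T}$. The difficulty is that $S\gg d$, so old keys must be erased, and erasing them must never let the learner beat the best policy.

Complete proofs are in Appendices A and B.

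## 5. Discussion

Linearity of the pooled data at all times suffices for efficient learning, and the efficient price of violating it is $\sqrt{\Gamma T}$.

Our results have several limits. The environment is oblivious. The factors in $K$ and $d$ are not optimized. We do not obtain the logarithmic stochastic rates of BoBW algorithms. The lower bound is conditional, and uses a number of arms that grows as a small power of $T$, so it leaves the case of constant $K$ open. We also do not know whether $\sqrt T$ regret is attainable in polynomial time under bandit feedback when $\Gamma=0$.

## Impact Statement

This work is theoretical, and we foresee no direct societal impact.

## A. Proof of Theorem 4.1

Consider exponential weights with rate $\eta$ on $n$ experts with nonnegative losses. Its regret is at most $\ln n/\eta$ plus $\eta/2$ times the sum of the weighted squared losses. The losses in step 3 are unbiased up to a common shift, and have second moment at most $4/p$. The expected regret against any one expert is therefore at most

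$$(\ln n+2)\sqrt{T/p}. \tag{3}$$

Both (3) and the observation cost $cKpT$ are $\lesssim c^{1/3}T^{2/3}+\sqrt T$. Fix the least $\lambda$ in the grid with $\lambda\ge\sqrt{T/p}+\sqrt{\Gamma T}$, and write $g_t=g_t^\lambda$. It suffices to show that

$$\mathbb E\sum_t\langle g_t(X_t),\widehat Y_t\rangle-\mathrm{OPT}_T\lesssim\lambda . \tag{4}$$

Note that $\lambda\ge1/p$ and $\lambda\ge\Gamma$.

**Notation.** Let $\theta_t^\star$ attain $\Gamma_t$. Let $V_t=I+\int xx^\top d\mu_t$ and $\|\theta\|_t=\max_a\|\theta_a\|_{V_t}\ge|\theta|$. For an $\mathbb R^K$-valued function $h$, put

$$\|h\|=\sup_x\|h(x)\|_1,\qquad\mu_t(h,\theta)=\int\langle h(x),\theta x\rangle\, d\mu_t,\qquad\widehat\mu_t(h,\theta)=\sum_{s\le t}\langle h(X_s),\theta X_s\rangle .$$

### A.1. Technical tools

**Lemma A.1 (geometry).** *For all $t,x,x'$, the eigenvalues of $B_t$ lie in $[\frac1{2T},T]$, and*

$$H_t^{-1}\preceq B_t^2,\qquad|x^\top H_t^{-1}\psi_t(x')|\le w_t(x),\qquad\sum_{s\le t}w_t(X_s)\le d+1 .$$

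*There are $O(d\log T)$ resets. Hence $\sum_{t\ \mathrm{regular}}w_t(X_t)\lesssim1$.*

*Proof.* Zero contexts may be omitted. Let $B$ minimize $F_{t_0}$, and write $w_s=\|BX_s\|_2$ and $u_s=BX_s/w_s$. Stationarity with respect to $B^2$ gives $B^{-2}=H_{t_0}$, or equivalently

$$\sum_{s\le t_0}w_su_su_s^\top+B^2/T^2=I. \tag{5}$$

Thus $B\preceq TI$, and taking traces gives $\sum_{s\le t_0}w_s\le d$. Also $\|H_{t_0}\|\le T^{-2}+T\|H_{t_0}\|^{1/2}$, so $B\succeq I/(2T)$. Until the next reset, $H_t$ increases and the sum of the weights grows by at most one. The middle inequality of the lemma then follows from Cauchy–Schwarz.

Now take any $B'\succ0$, and let $C=(B^{-1}B'^2B^{-1})^{1/2}$, with least eigenvalue $z$. Then

$$\|B'X_s\|_2=w_s\|Cu_s\|_2\ge w_su_s^\top Cu_s,\qquad \operatorname{tr}B'^2\ge\operatorname{tr}\big((2C-I)B^2\big).$$

Together with (5), these give

$$F_{t_0}(B')-F_{t_0}(B)\ge\operatorname{tr}C-d-\ln\det C\ge z-1-\ln z .$$

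The contexts that arrive up to the next reset add at least $z$ to $F(B')$. So $\min F$ rises by at least $2z-1-\ln z\ge\ln2$ between resets. Finally, $F_T(I/T)-\min F_0\le1+2d\ln T$. ∎

The path $\theta_t^\star$ may be irregular, so we also use a smoother deterministic path. Let $\widetilde\theta_{t,a}$ minimize $\int(\bar\ell_{t,a}(x)-\langle v,x\rangle)^2d\mu_t+\|v\|_2^2$ over $v$, with $\widetilde\theta_0=0$. Put $\delta_t=\theta^\star_t-\widetilde\theta_t$ and $\sigma=\sqrt{2\Gamma+1}$.

**Lemma A.2 (smooth path).** *We have $\|\delta_t\|_t\le\sigma$, and*

$$\sum_t\Big(\mathbb E\|\delta_tX_t\|_\infty+\|\widetilde\theta_t-\widetilde\theta_{t-1}\|_t\Big)\lesssim\lambda .$$

*Proof.* The objective is a nonnegative quadratic with matrix $V_t$, and it is at most $2\Gamma+1$ at $\theta^\star_{t,a}$. This gives the first claim, and also $|\widetilde\theta_t|\le1+\sigma$. The normal equations give

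$$V_t(\widetilde\theta_{t,a}-\widetilde\theta_{t-1,a})=\mathbb E\big[X_t(Y_{t,a}-\langle\widetilde\theta_{t-1,a},X_t\rangle)\big].$$

Each of the two terms in the sum is therefore at most $(2+\sigma)\,\mathbb E\|X_t\|_{V_t^{-1}}$. Moreover,

$$\sum_t\mathbb E\|X_t\|^2_{V_t^{-1}}=\sum_t\operatorname{tr}(I-V_t^{-1}V_{t-1})\le\ln\det V_T\lesssim1 .$$

By Cauchy–Schwarz, the sum is $\lesssim\sigma\sqrt T\lesssim\lambda$. ∎

Define the residual $r_t=\widehat Y_t-\widehat\theta_tX_t$, and

$$(\Pi_tf)(x)=\sum_{s\le t}f(X_s)\,X_s^\top H_t^{-1}\psi_t(x),\qquad h_t=g_t-\Pi_{t-1}g_t .$$

The function $h_t$ is the nonlinear part of the policy. It is determined before round $t$.

**Lemma A.3 (nonlinear part).** *For all $t\le T+1$ and all $\theta$,*

$$\|h_t\|\le d+2,\qquad|\widehat\mu_{t-1}(h_t,\theta)|\le(d+1)|\theta|/T .$$

*If round $t$ is regular, then*

$$(\widehat\theta_t-\widehat\theta_{t-1})x=r_t\;x^\top H_{t-1}^{-1}\psi_t(X_t), \tag{6}$$

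$$\|h_{t+1}-h_t\|\le(d+2)\big(\|r_t\|_\infty/\lambda+w_t(X_t)\big). \tag{7}$$

*Proof.* Lemma A.1 gives $\|\Pi_tf\|\le(d+1)\|f\|$, which bounds $\|h_t\|$. Since $\sum_{s<t}\psi_{t-1}(X_s)X_s^\top=H_{t-1}-T^{-2}I$, we have

$$\widehat\mu_{t-1}(h_t,\theta)=T^{-2}\sum_{s<t}\langle g_t(X_s),\theta H_{t-1}^{-1}X_s\rangle .$$

The second claim follows from $\|H_{t-1}^{-1}x\|_2\le Tw_{t-1}(x)$.

In a regular round, subtracting consecutive normal equations in (1) gives (6). Hence $\|(\widehat\theta_t-\widehat\theta_{t-1})x\|_\infty\le w_t(x)\|r_t\|_\infty$. The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|g_{t+1}-g_t\|\le\|r_t\|_\infty/\lambda$. The rank-one update of $H_t$ also gives

$$(\Pi_tg_t-\Pi_{t-1}g_t)(x)=h_t(X_t)\,X_t^\top H_t^{-1}\psi_t(x).$$

Now (7) follows from $h_{t+1}-h_t=(I-\Pi_t)(g_{t+1}-g_t)-(\Pi_t-\Pi_{t-1})g_t$. ∎

**Lemma A.4 (concentration).** *On an event $\mathcal E$ of probability at least $1-T^{-2}$, the following hold for all $t$.*

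*(a) For all $x$, $\ \|(\widehat\theta_t-\theta_t^\star)x\|_\infty\lesssim\lambda w_t(x)$.*

*(b) $\big|\sum_{s\le t}\min_a(\theta^\star_tX_s)_a-\mathrm{OPT}_t\big|\lesssim\lambda$.*

*(c) Let $h,h'\in\{0,h_1,\dots,h_{T+1}\}$, and let $\theta$ be $\delta_t$ or, if $t<T$, $\widetilde\theta_{t+1}-\widetilde\theta_t$. Then*

$$|(\mu_t-\widehat\mu_t)(h-h',\theta)|\lesssim\big(\|h-h'\|+1/T\big)\|\theta\|_t .$$

*Proof.* (a) Consider the functions $f(x)=\langle v,Bx\rangle/\|Bx\|_2$, with $f(0)=0$, where $\|v\|_2\le1$ and $\frac1{2T}I\preceq B\preceq TI$. They are Lipschitz in $(v,B)$ with a constant polynomial in $T$. They therefore have a sup-norm $T^{-2}$-net of log-cardinality $\lesssim1$.

For fixed $f$, the sum $\sum_{s\le t}f(X_s)(\widehat Y_{s,a}-\langle\theta^\star_{t,a},X_s\rangle)$ has independent terms of size $O(1/p)$. Its variance is $O(T/p)$, and its mean is at most $\Gamma$ in absolute value. By Bernstein's inequality and a union bound, it is $\lesssim\lambda$ for all $f$, $t$ and $a$. By (1), this gives $\|B_tH_t(\widehat\theta_{t,a}-\theta^\star_{t,a})\|_2\lesssim\lambda$. Conclude with $H_t^{-1}\preceq B_t^2$.

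(b) The mean of the sum is within $\Gamma$ of $\mathrm{OPT}_t$. Apply Hoeffding's inequality.

(c) Each $h_t$ is a policy of the form (2), minus a function $\beta x/\|Bx\|_2$. Here $B$ is as above, $|\widehat\theta_{t-1}|\le T^3$ and $|\beta|\le(d+1)T$. This parametric family has polynomially bounded Lipschitz constants. With the zero function added, it has a $T^{-2}$-net for $\|\cdot\|$ of log-cardinality $\lesssim1$.

The matrices $\theta$ in (c) are deterministic. For $h,h'$ in the net, the terms $\langle(h-h')(X_s),\theta X_s\rangle$ are bounded by $\|h-h'\|\,\|\theta\|_t$. Their total variance is at most $K\|h-h'\|^2\|\theta\|_t^2$. Apply Bernstein's inequality and a union bound. Passing from the net to the whole family costs $O(\|\theta\|_t/T)$. ∎

By (a), on $\mathcal E$ we have $\|r_t\|_\infty\lesssim\xi_t/p+1+\lambda w_t(X_t)$. Combining this with Lemma A.1 and (7), and using $\|h_t\|\le d+2$ at resets, gives

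$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\ \mathrm{regular}}\frac{\|r_t\|_\infty^2}\lambda\Big]\lesssim\frac T{p\lambda}+\lambda\lesssim\lambda,\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\|h_{t+1}-h_t\|\Big]\lesssim1+\frac T\lambda . \tag{8}$$

### A.2. Regret analysis

Let $Z_t=\langle h_t(X_t),\widehat Y_t-\widetilde\theta_tX_t\rangle$. We bound the left side of (4) by $\mathbb E\sum_tZ_t$ plus a term $\lesssim\lambda$, and then bound $\mathbb E\sum_tZ_t$. Since $|Z_t|$ and $\|\widehat Y_t\|_\infty$ are always $\lesssim T$, the complement of $\mathcal E$ contributes $\lesssim1$ in each step.

**Step 1: the potential.** Let $\varphi_\tau(z)=-\tau\ln\big(\frac1K\sum_ae^{-z_a/\tau}\big)$. We use three standard facts:

- $0\le\varphi_\tau(z)-\min_az_a\le\tau\ln K$;
- $\varphi_\tau(z)\ge\langle\nabla\varphi_\tau(z),z\rangle$;
- $\varphi_\tau(z')\ge\varphi_\tau(z)+\langle\nabla\varphi_\tau(z),z'-z\rangle-\|z'-z\|_\infty^2/(2\tau)$.

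Put $\Phi_t=\sum_{s\le t}\varphi_{\lambda w_t(X_s)}(\widehat\theta_tX_s)$, where zero contexts contribute zero. On $\mathcal E$, Lemma A.1 and parts (a) and (b) of Lemma A.4 give $|\Phi_t-\mathrm{OPT}_t|\lesssim\lambda$. Since $|\mathrm{OPT}_t-\mathrm{OPT}_{t-1}|\le1$, each reset changes $\Phi$ by $\lesssim\lambda$.

In a regular round, apply the third fact at each $X_s$ with $s\le t$, and the second fact at $X_t$. This gives

$$\Phi_t-\Phi_{t-1}\ge\langle g_t(X_t),\widehat\theta_tX_t\rangle+\widehat\mu_{t-1}(g_t,\widehat\theta_t-\widehat\theta_{t-1})-\frac{(d+1)\|r_t\|^2_\infty}{2\lambda}.$$

By (6), the middle term equals $\langle g_t(X_t)-h_t(X_t),r_t\rangle$. Rearranging,

$$\langle g_t(X_t),\widehat Y_t\rangle-Z_t\le\Phi_t-\Phi_{t-1}+\langle h_t(X_t),(\widetilde\theta_t-\widehat\theta_t)X_t\rangle+\frac{(d+1)\|r_t\|_\infty^2}{2\lambda}.$$

On $\mathcal E$, the inner product on the right is $\lesssim\|\delta_tX_t\|_\infty+\lambda w_t(X_t)$. At a reset, the left side is $\lesssim1/p+\|\delta_tX_t\|_\infty$. Sum over $t$, and use Lemmas A.1 and A.2 together with (8):

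$$\mathbb E\sum_t\big(\langle g_t(X_t),\widehat Y_t\rangle-Z_t\big)-\mathrm{OPT}_T\lesssim\lambda . \tag{9}$$

**Step 2: the nonlinear term.** Let $\rho_t(h)=\int\langle h(x),\bar\ell_t(x)-\widetilde\theta_tx\rangle\, d\mu_t$, with $\rho_0=0$. Since $h_t$ is determined by the past,

$$\mathbb E[Z_t\mid\text{past}]=\rho_t(h_t)-\rho_{t-1}(h_t)+\mu_{t-1}(h_t,\widetilde\theta_t-\widetilde\theta_{t-1}).$$

On $\mathcal E$, Lemmas A.3 and A.4(c) bound the last term by $\lesssim\|\widetilde\theta_t-\widetilde\theta_{t-1}\|_t$. By Lemma A.2, these terms sum to $\lesssim\lambda$. By summation by parts, the remaining terms sum to

$$\rho_T(h_{T+1})+\sum_{t=1}^T\rho_t(h_t-h_{t+1}).$$

The definition of $\Gamma$ gives $\rho_t(h)\le\Gamma\|h\|+\mu_t(h,\delta_t)$. Lemma A.3 gives

$$|\widehat\mu_t(h_t-h_{t+1},\delta_t)|\lesssim\sigma/T+\|\delta_tX_t\|_\infty .$$

With Lemma A.4(c), we obtain on $\mathcal E$

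$$\rho_t(h_t-h_{t+1})\lesssim(1+\Gamma)\big(\|h_t-h_{t+1}\|+1/T\big)+\|\delta_tX_t\|_\infty .$$

In the same way, $\rho_T(h_{T+1})\lesssim1+\Gamma$. By (8) and Lemma A.2,

$$\mathbb E\sum_tZ_t\lesssim\lambda+(1+\Gamma)(1+T/\lambda)\lesssim\lambda .$$

Together with (9), this proves (4). ∎

## B. Proof of Theorem 4.2

The construction uses integers $k,m,\kappa,\Gamma_0$, which are chosen at the end. The integer $k$ is a constant. A quantity described as $\mathrm{poly}(\kappa)$ may depend on $k$, but not on $m$.

### B.1. Arms and contexts

**Encryption.** Let $M_0=2$. For $i=1,\dots,k$, let $(q_i,\chi_i)$ be given by LWE for $M_{i-1}$, and let $M_i$ be the least power of two above $\kappa q_iM_{i-1}$.

At level $i$, a message $j\in\{0,\dots,M_{i-1}-1\}$ is encrypted under a key $s\in\{0,\dots,q_i-1\}^\kappa$ as in Regev (2009). Draw $\alpha$ uniformly from $\{0,\dots,q_i-1\}^\kappa$ and $e\sim\chi_i$, and set

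$$\beta=\big(e+jq_i/M_{i-1}-\langle\alpha,s\rangle\big)\bmod q_i .$$

The real number $u=(\beta+\langle\alpha,s\rangle)M_{i-1}/q_i$ is within $\frac14$ of an integer $j'\in\{0,\dots,M_i-1\}$ with $j'\equiv j\pmod{M_{i-1}}$. We call $j'$ the *lift* of the ciphertext.

The arms are $0,\dots,K-1$, where $K=M_k=\mathrm{poly}(\kappa)$. For an arm $a$, write $a_i=a\bmod M_i$.

**Tree of keys.** There are $S=m^k$ stages. For $i=1,\dots,k$, split them into consecutive groups of $m^{i-1}$ stages. These groups are the *nodes* of level $i$. Each node has an independent uniform key. We regard all nodes of level $k$ as siblings.

Each level has $m$ *slots* of $\kappa+2$ coordinates, and its $r$-th node uses slot $r\bmod m$. Siblings therefore use different slots. One further coordinate is an intercept, so $d=km(\kappa+2)+1$.

**Context laws.** For a stage $b$ and a bit $y$, define a law $Q_{b,y}$ as follows. Set $j_0=y$. For $i=1,\dots,k$:

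1. Encrypt $j_{i-1}$ under the key of the level-$i$ node that contains $b$.
2. Write $(1,\alpha,\beta)/Z$ in the slot of that node.
3. Let $j_i$ be the lift of this ciphertext.

The intercept equals $\frac12$, and all other coordinates are zero. The integer $Z=\mathrm{poly}(\kappa)$ is large enough that $\|x\|_2\le1$.

Given the keys, these laws have disjoint supports, and $a^\star(x)=j_k$ is a function of $x$. It satisfies $a^\star_i=j_i$ for every $i$. This is the purpose of encrypting each lift: one arm is a correct decryption at all levels at once.

**Scores.** Let $v$ be a node of level $i$. Define a matrix $W_v$, supported on the slot of $v$, by

$$(W_vx)_a=2a_i^2-4a_iu$$

for each context $x$ that uses this slot. Here $u$ is computed from the contents of the slot and the key of $v$. This expression is linear in $x$, and $|W_v|\le L$ for some integer $L=\mathrm{poly}(\kappa)$.

If $x$ comes from a stage in $v$, then $|u-j_i|<\frac14$, and so

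$$(W_vx)_a-(W_vx)_{a^\star}=2(a_i-u)^2-2(j_i-u)^2\ge\mathbf 1\{a_i\ne j_i\}. \tag{10}$$

### B.2. The path of parameters

A node is *live* at $b$ if it is maximal among the nodes contained in $\{1,\dots,b\}$. The live nodes partition $\{1,\dots,b\}$. For $b<S$, the live nodes of level $i$ are siblings of the level-$i$ node that contains $b+1$.

Let $v_b$ be the largest node that ends at $b$, and let $n_b$ be its size. Then $\sum_bn_b\le kS$. With $G=8kL$, define $\Theta_0=0$ and

$$\Theta_b=\sum_{v\text{ live at }b}G^{\mathrm{level}(v)}\Big(\sum_{b'=\max v}^bn_{b'}\Big)W_v,\qquad\Delta_b=\Theta_b-\Theta_{b-1}.$$

**Lemma B.1.** *Let $P=2k^2mG^kL$. Then:*

*(i) $|\Delta_b|\le Pn_b/2$.*

*(ii) $\Theta_{b-1}x=0$ on the support of $Q_{b,y}$.*

*(iii) For $b'\le b$ and $x$ in the support of $Q_{b',y}$, $\ (\Delta_bx)_a-(\Delta_bx)_{a^\star}\ge\mathbf 1\{a_0\ne y\}$.*

*Proof.* A level-$i$ node that is live at $b$ has coefficient $G^in_b$ in $\Delta_b$, and its level is at least that of $v_b$.

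The only other nodes in $\Delta_b$ are those that stop being live at $b$. They are proper descendants of $v_b$. The sizes of all proper descendants of $v_b$ sum to at most $kn_b$. Such a node of level $i$ therefore has coefficient at most $kG^in_b$ in absolute value.

At most one node per slot appears in $\Delta_b$, which proves (i).

For (ii), the nodes that are live at $b-1$ are siblings of nodes containing $b$. They therefore use slots in which $x$ vanishes.

For (iii), let $v$ be the node that is live at $b$ and contains $b'$, and let $i$ be its level. At each higher level, the node containing $b'$ also contains $b+1$. Its slot is not used by any live node, so these levels contribute nothing.

If $a_i=j_i$, then $a$ and $a^\star$ agree at every level up to $i$, and both sides of (iii) vanish. Otherwise, (10) shows that the left side is at least

$$G^in_b-\sum_{i'<i}2LkG^{i'}n_b\ \ge\ G^in_b/2\ \ge\ 1 .\qquad∎$$

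### B.3. The environment

Let $N_0=\Gamma_0$ and $N_b=N_{b-1}+\Gamma_0Pn_b$. Let $e_y\in\mathbb R^K$ have entries $\frac12\mathbf 1\{a_0\ne y\}$. Stage $b$ has three phases.

1. *Challenge.* There are $\Gamma_0$ rounds. Each has its own fair bit $y$, drawn in advance, with context law $Q_{b,y}$ and loss $e_y$. Let $\Gamma^y$ be the number of these rounds with bit $y$.
2. *Padding.* For each $y$, there are $N_{b-1}-\Gamma^y$ rounds with law $Q_{b,y}$ and zero loss.
3. *Release.* The following block is repeated $\Gamma_0Pn_b$ times.
   - For each $y$, one round has law $Q_{b,y}$ and loss $\big(\Delta_bx-\frac{\Gamma^y}{\Gamma_0}e_y\big)/(Pn_b)$.
   - Then $2(b-1)$ rounds have loss $\Delta_bx/(Pn_b)$. Their context law is the uniform mixture of the $Q_{b',y}$ with $b'<b$.

Because of the intercept and Lemma B.1(i), every loss is linear with $|\theta_t|\le1$.

By induction and Lemma B.1(ii), after stage $b$ each $Q_{b',y}$ with $b'\le b$ has mass $N_b$ in the pooled measure. The pooled regression function is then exactly $\Gamma_0\Theta_bx/N_b$. The total length is $2SN_S\le4kP\Gamma_0S^2$. We fill any remaining rounds with the context $0$ and zero losses, so $\Gamma_T=0$.

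**Misspecification.** During the first two phases of stage $b$, the parameter $\Gamma_0\Theta_{b-1}/N_{b-1}$ has error at most $\Gamma_0/2$.

During the release, let $f\in[0,1]$ be the fraction of its mixture rounds that have been played. For $b=1$, let $f$ be the fraction of completed blocks. Take

$$\theta=\frac{\Gamma_0(\Theta_{b-1}+f\Delta_b)}{N_{b-1}+f\Gamma_0Pn_b}.$$

Then $|\theta|\le\frac12$, and $\theta$ is exact on the contexts of earlier stages. If the two new laws had advanced by the same fraction $f$, the error on them would be at most $(1-f)\Gamma_0/2$. Each is ahead by at most one round, which adds at most $4$ in total. Hence $\Gamma\le\Gamma_0/2+4\le\Gamma_0$ whenever $\Gamma_0\ge8$.

**Regret.** By Lemma B.1(iii), $a^\star(X_t)$ minimizes the loss in every round. No round therefore has negative regret, and

$$R_T\ge\frac12\sum_{t\text{ challenge}}\Pr(A_t\bmod2\ne y_t). \tag{11}$$

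### B.4. Unpredictability

Suppose that $T=\mathrm{poly}(\kappa)$, and average over the keys and the challenge bits. We let the learner observe all losses. Fix a challenge round $t$ of stage $b$, and let $v^1\subset\dots\subset v^k$ be the nodes that contain $b$.

All losses before round $t$ can be computed from the contexts, the earlier challenge bits, and the keys of nodes contained in $\{1,\dots,b-1\}$. None of $v^1,\dots,v^k$ is such a node.

For $i=k+1,\dots,1$, define hybrid $i$ as the interaction up to the choice of $A_t$, with every ciphertext under the keys of $v^i,\dots,v^k$ replaced by an independent uniform pair. Hybrid $k+1$ is the real interaction.

Consider a context from a stage in $v^i$. In hybrid $i+1$, its ciphertexts above level $i$ are uniform, so its lift $j_i$ is never needed. The key of $v^i$ is thus used only to encrypt.

A circuit that holds LWE samples for this key can draw all other keys itself. It encrypts by negating $\alpha$ and adding the scaled message to the second component of a fresh sample. It then simulates hybrid $i+1$. Given uniform pairs instead, the same circuit simulates hybrid $i$. By LWE, the probability that $A_t\bmod2=y_t$ differs by $o(1)$ between the two hybrids. This holds uniformly in $t$, since the worst $t$ can be built into the circuit.

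In hybrid $1$, the bit $y_t$ is independent of everything the learner has seen. Since $k$ is a constant, each probability in (11) is at least $\frac12-o(1)$ on average. Some fixed choice of keys and bits therefore gives

$$R_T\ge\big(\tfrac14-o(1)\big)\Gamma_0S .$$

**Choice of parameters.** Let $\zeta=\frac{1-\gamma}2-\delta$, and set

$$k=\lceil1/\delta\rceil,\qquad m=\lfloor T^{\zeta/k}\rfloor\le T^{\delta/2},\qquad\Gamma_0=\lfloor T^\gamma\rfloor,\qquad\kappa=\lceil T^\eta\rceil .$$

Each of $K$, $d$ and $4kP$ is at most $m\cdot\mathrm{poly}(\kappa)$. For a small enough constant $\eta>0$ and large $T$, all three are at most $T^\delta$. We also have $T=\mathrm{poly}(\kappa)$, as required.

The construction uses at most $T^{\delta+\gamma+2\zeta}\le T$ rounds, and $\Gamma\le T^\gamma$. Finally, $\Gamma_0S=(1-o(1))\,T^{(1+\gamma)/2-\delta}$, which proves the theorem. ∎
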